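# The price of splitting a single binary network into two independent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with Poisson edges can be thinned into two independent networks whose means add up to the original mean. We ask whether a network with Bernoulli edges admits such a split approximately, in total variation, when the split may use the whole network in any way. We work in the two-community stochastic block model with $n$ nodes, expected degree $d\to\infty$ with $d=o(n)$, and a signal-to-noise ratio of constant order. If $d\gg n^{1/3}$, then the error of every split tends to one unless the two means fall short of the original by a fraction at least of order $\min\{d^{3/2}/n,\sqrt{d/n}\}$. This holds even if the model parameters are known. Conversely, above the Kesten–Stigum threshold and with $d$ known, we construct a split with vanishing error and no shortfall whenever $d=o(n^{1/3})$. For $n^{1/3}\ll d\le n^{1/2-c}$, the construction attains the lower bound up to a factor $n^{o(1)}$.

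## 1 Introduction

A *network* records which pairs in a collection of nodes interact. Analysts often have only one network, and use it both to estimate communities and to assess them. The resulting selection bias would disappear if the network could be turned into independent train and test networks on the same nodes.

Ancell, Witten and Kessler (2025) develop this approach to post-selection inference. With Poisson edges, or Gaussian edges of known variance, data thinning (Neufeld et al., 2024) gives independent networks with means $\epsilon M$ and $(1-\epsilon)M$; see also Chen, Roch, Rohe and Yu (2021). With Bernoulli edges they use data fission (Leiner et al., 2025), which gives dependent networks and leads them to a surrogate target of inference. Wang and Wang (2026) use the same fission for cross-validation. Auerbach, Auerbach and McKenzie (2026) avoid splitting by constructing simultaneous intervals.

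The reason for accepting dependence is that a Bernoulli variable cannot be thinned (Dharamshi et al., 2023). However, that theorem concerns an exact split of one edge. It leaves open approximate splits that pool information across a structured network. In the other direction, graph cloning (Brennan, Bresler and Huleihel, 2019) produces exactly independent networks when the two edge probabilities are known. In our setting each of its two outputs retains, to first order, at most a quarter of the signal-to-noise ratio, so at least half is lost.

In this paper we bound how much must be lost in the stochastic block model, the working model of Ancell et al. We keep the signal-to-noise ratio bounded, so that the estimated communities continue to depend on the noise. Above the Kesten–Stigum threshold, and with the expected degree known, nothing need be lost if and only if that degree is $o(n^{1/3})$.

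The exponent has a short explanation. Two independent networks share about $d^2$ edges, and a shared edge is stronger evidence about its endpoints than any edge of the original network. We show that, for $d\le\sqrt n$, manufacturing this evidence destroys about $d^{3/2}$ nats of information about the communities. The loss can be concealed only if it is smaller than the natural fluctuations of the log-posterior, which are of order $\sqrt n$.

Our error criterion is a version of the deficiency of Le Cam (1964). Concealing a defect beneath sampling fluctuations is also the idea behind sample amplification (Axelrod et al., 2020).

Section 2 formulates the problem, Section 3 states the lower bounds, and Section 4 gives the construction. Section 5 discusses what remains open. All proofs are in the Supplement.

## 2 The general problem

Networks are undirected and have no self-loops. The labels $z$ are uniform on $\{-1,1\}^n$. Given $z$, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(M_{ij})$, where
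$$M_{ij}=\rho(1+\theta z_iz_j),\qquad \rho=d/n,\qquad \theta=\sqrt{\lambda/d}.$$
The signal-to-noise ratio $\lambda$ lies in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, and the Kesten–Stigum threshold is $\lambda=1$. Throughout, $d\to\infty$ and $d=o(n)$.

Fix $\epsilon\in(0,1)$. For a *shortfall* $\Delta=\Delta_n\in[0,1/2]$, put $\epsilon_1=(1-\Delta)\epsilon$ and $\epsilon_2=(1-\Delta)(1-\epsilon)$. Write $Y=(A^{(\mathrm{tr})},A^{(\mathrm{te})})$. Under the *ideal law* $Q$ of $(z,Y)$, the labels are uniform and, given $z$, all entries above the diagonal are independent with
$$A^{(\mathrm{tr})}_{ij}\sim \mathrm{Bernoulli}(\epsilon_1M_{ij}),\qquad A^{(\mathrm{te})}_{ij}\sim \mathrm{Bernoulli}(\epsilon_2M_{ij}).$$
The signal-to-noise ratios of these two networks add up to $(1-\Delta)\lambda$. The case $\Delta=0$ is the analogue of Poisson thinning.

A *split* is any randomized map from $A$ to $Y$ that has no access to $z$. It induces a law $P$ of $(z,A,Y)$. Its *error*, denoted $\mathrm{err}$, is the total variation distance between the laws of $(z,Y)$ under $P$ and $Q$.

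**Remark 1.** For any event $\mathcal C$ determined by $(z,Y)$, the triangle inequality gives
$$\mathrm E_P\left|P(\mathcal C\mid z,A^{(\mathrm{tr})})-Q(\mathcal C\mid z,A^{(\mathrm{tr})})\right|\le 2\,\mathrm{err}.$$
So if $\mathrm{err}\to0$, any confidence interval designed for independent networks keeps its selective coverage up to $o_P(1)$.

**Remark 2.** Some structure on $M$ is necessary. The network $A$ has the same law whether $M_{ij}\equiv\rho$ or the $M_{ij}$ are drawn independently and uniformly from $\{\rho/2,3\rho/2\}$. The ideal numbers of shared edges in the two cases concentrate at values in the ratio $4:5$, and no split can match both.

## 3 Lower bounds for every split

Define
$$\Delta_n^*=\min\left\{\frac{d^{3/2}}{n},\ \sqrt{\frac dn}\right\}.$$
The splits in this section may depend on both $d$ and $\lambda$, and may use unlimited computation.

**Proposition 1 (The price of independence).** *Suppose that $\Delta=o(\Delta_n^*)$, and consider any sequence of splits.*

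*(a) If $d/n^{1/3}\to\infty$, then $\mathrm{err}\to1$.*

*(b) If $\liminf d/n^{1/3}>0$, then $\liminf\mathrm{err}>0$.*

Step I of the general algorithm of Ancell et al. also requires that $A$ can be reconstructed from the two outputs. That requirement rules out the ideal law at much smaller degrees.

**Proposition 2 (Splits that permit reconstruction).** *Suppose that $d\ge\log^2n$, and that $A=T(Y)$ almost surely for a deterministic map $T$. Then $\mathrm{err}\to1$ for every sequence $\Delta\in[0,1/2]$.*

## 4 A split that attains the threshold

**Proposition 3.** *Suppose that $\lambda_0>1$. In each of the following cases there are splits, depending on $d$ but not on $\lambda$, for which $\mathrm{err}\to0$ uniformly over $\lambda\in[\lambda_0,\lambda_1]$.*

*(a) $d=o(n^{1/3})$ and $\Delta=0$.*

*(b) $d\le n^{1/2-c_0}$ for a fixed $c_0>0$, and $\Delta\ge e^{C_*\sqrt{\log n}}\Delta_n^*$, where $C_*$ depends only on $c_0,\lambda_0,\lambda_1$.*

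Propositions 1 and 3 together give the following.

**Corollary 1.** *Let $\lambda>1$ be fixed and $d$ known. Vanishing error with $\Delta=0$ is attainable if and only if $d=o(n^{1/3})$. If $d=n^a$ with $1/3<a<1/2$, then the shortfall needed for vanishing error is $n^{3a/2-1+o(1)}$.*

**Algorithm 1.**

I. Convert $A$ into a block model network $G$ and a collection of additional small stars.

II. Estimate communities from $G$, and use each star to obtain a fresh, noisy label for its center.

III. Use these labels to create the shared edges, and divide the edges of $G$ between the outputs.

Deleting output edges at random increases $\Delta$ without increasing the error. It therefore suffices to treat two settings, in which $m$ is the expected number of stars:

- (a) $d=o(n^{1/3})$, $\Delta=0$, and $m=d^2(n/d^3)^{1/4}$.
- (b) $n^{1/4}\le d\le n^{1/2-c_0}$, $\Delta=e^{C_*\sqrt{\log n}}d^{3/2}/n$, and $m=d^2\log n$.

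In both settings $m/d^2\to\infty$. Put $\nu=m/n$, and fix an integer $L$ with $n\nu^{L+1}\to0$. Let $q_0$ be the constant of Lemma 3 in the Supplement for the interval $[(1+\lambda_0)/2,\lambda_1]$. Set
$$\rho'=(1-\Delta)\rho,\qquad x=\frac{100\sqrt d}{q_0^2\,n},\qquad R=\frac{nx}{3},\qquad c_\epsilon=\epsilon(1-\epsilon).$$
If an instruction below cannot be carried out, the split returns two empty networks.

### 4.1 Step I: extracting stars

Assign each pair of nodes to one of its two members by a fair coin. The *row* of $i$ is the set $\mathcal R_i$ of nodes $j$ such that $\{i,j\}$ is assigned to $i$.

We would like each row to have the following *reference law*. Draw $\xi\sim\mathrm{Poisson}(\nu)$, conditioned on $\xi\le L$; this is the number of stars centered at $i$. Independently for $j\in\mathcal R_i$, draw $G_{ij}\sim\mathrm{Bernoulli}((1-\Delta)M_{ij})$. If $G_{ij}=0$, let $j$ occur as a leaf of each star an independent $\mathrm{Poisson}(x(1+\theta z_iz_j))$ number of times. Call $j$ *used* if $G_{ij}=1$ or $j$ is a leaf. The *null law* is this law with $\theta=0$, and can be simulated.

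The split treats the rows independently. Let $K$ be the number of $A$-neighbors of $i$ in $\mathcal R_i$. Draw $K'$ given $K$ from a coupling of $\mathrm{Binomial}(|\mathcal R_i|,\rho)$ with the null law of the number of used nodes:

- In setting (a), couple them as the number of $G$-edges and the number of used nodes in one null row.
- In setting (b), use the quantile coupling.

Add or remove uniformly chosen nodes of $\mathcal R_i$ to turn the neighbor set into a set $\mathcal U$ of size $K'$. Finally, draw a fresh row from the null law, conditioned on its used set being $\mathcal U$.

### 4.2 Step II: labeling the centers

Compute the estimate $\hat z$ of Lemma 3 from $G$. Let $\mathcal B_i=\{j\in\mathcal R_i:G_{ij}=0\}$, and choose $\lfloor m/2\rfloor$ of the stars in random order.

In a star with center $I$, retain each leaf with probability $n/(3|\mathcal B_I|)$. Give a retained leaf $j$ a random sign with mean $(\hat z_j-\mathrm{avg}_{\mathcal B_I}\hat z)/2$. Let $N_+$ and $N_-$ count the two signs. The label of the star is
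$$s=\sin\{(N_+-N_-)/\sqrt R\}.$$

Half of the chosen stars are used only for calibration. Over these, let $\hat a_1$ be the average of $\hat z_I(N_+-N_-)$, and let $\hat a_2$ be the average of $(N_+-N_-)^2-N_+-N_-$. Define
$$\phi(t)=e^{R\{\cos(R^{-1/2})-1\}}\sin\{Rt\sin(R^{-1/2})\},$$
$$\hat t=\frac{\sqrt{\hat a_2}}{R},\qquad \hat\theta=\frac{2\hat a_2}{R\hat a_1},\qquad \hat\gamma=\frac{2\hat\theta}{(1+\hat\theta^2)\phi(\hat t)^2}.$$

### 4.3 Step III: assembling the networks

Run a Poisson number of trials, with mean $c_\epsilon n^2\rho'^2(1+\hat\theta^2)$. Each trial takes two stars not used before, with centers $I,I'$ and labels $s,s'$. If $I\ne I'$, it places $\{I,I'\}$ in both networks with probability $(1+\hat\gamma ss')/2$.

Every other edge of $G$ goes to the train network with probability $\epsilon-c_\epsilon\rho'$, goes to the test network with probability $1-\epsilon-c_\epsilon\rho'$, and is otherwise dropped.

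## 5 Discussion

Within the block model and above the Kesten–Stigum threshold, Bernoulli fission can be replaced by an asymptotically independent split with no shortfall, provided that $d=o(n^{1/3})$ and reconstruction is not required. At larger degrees no method can do this.

These lower bounds concern the production of two complete networks. They do not exclude valid intervals for a particular selected parameter, or splits that leave a fixed set of pairs unobserved in each output.

Several questions remain. We have no construction matching $\Delta_n^*$ for $d\ge\sqrt n$, and we do not know whether the factor $e^{C_*\sqrt{\log n}}$ is needed. Our construction assumes that $d$ is known, and we have not treated $d$ of order $n$. The estimator in Lemma 3 is not claimed to be efficient, but any estimator with the same guarantee can replace it.

---

# Supplement: proofs of theoretical results

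Constants $c,C>0$ may change between occurrences and may depend on $\epsilon,\lambda_0,\lambda_1,c_0$. Inequalities are asserted for large $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A subscript $S$ denotes a subvector or principal submatrix. "With high probability" means with probability tending to one.

## S1 Machinery for posterior distributions

The posterior of $z$ given $A$ is $\pi_A(\sigma)\propto\exp(\sigma^\top J^A\sigma/2)$, where $J^A$ has zero diagonal and
$$J^A_{ij}=\operatorname{artanh}\frac{\theta(A_{ij}-\rho)}{1-\rho}.$$
The posterior $\pi_Y$ under $Q$ has the same form. Its matrix $J^Y$ is the sum of two such matrices, with $\rho$ replaced by $\epsilon_1\rho$ and $\epsilon_2\rho$. The lower bounds rest on the deterministic inequality
$$J^A_{ij}-J^Y_{ij}\le-\theta\quad\text{whenever }A^{(\mathrm{tr})}_{ij}=A^{(\mathrm{te})}_{ij}=1.\tag{S1}$$
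A Taylor expansion shows that $J^A$ under $P$, and $J^Y$ under $Q$, satisfy
$$|J_{ij}|\le C\theta,\qquad |\mathrm E[J_{ij}\mid z]|\le C/n,\qquad \mathrm E[J_{ij}^2\mid z]\le C/n.\tag{S2}$$
Put $\ell_A=\log\pi_A(z)$ and $\ell_Y=\log\pi_Y(z)$.

**Lemma 1.** *We have $\mathrm{Var}_P\,\ell_A\le Cn$, $\mathrm{Var}_Q\,\ell_Y\le Cn$, and $\mathrm E_P\ell_A-\mathrm E_Q\ell_Y\le Cn(\Delta+\rho)$.*

*Proof.* Given $z$, resampling one entry changes it with probability at most $4\rho$, and then changes $\ell_A$ by at most $C\theta$. The Efron–Stein inequality gives $\mathrm{Var}(\ell_A\mid z)\le Cn^2\rho\theta^2\le Cn$.

Next, let $\pi_{-i}$ be the posterior with node $i$ deleted, and let $h_i(\sigma)=\sum_jJ^A_{ij}\sigma_j$. Then
$$\ell_A-\log\pi_{-i}(z_{-i})=z_ih_i(z)-\log\sum_{\sigma_{-i}}2\pi_{-i}(\sigma_{-i})\cosh h_i(\sigma).$$
Given $z$, the edges at $i$ are independent of $\pi_{-i}$. By (S2), $|\mathrm E[h_i(z)\mid z]|\le C$ and $\mathrm E[\cosh h_i(\sigma)\mid z]\le C$. The logarithm on the right is nonnegative, so Jensen's inequality shows that the right side has conditional mean $O(1)$. The conditional law of $\log\pi_{-i}(z_{-i})$ does not involve $z_i$. Hence $\mathrm E[\ell_A\mid z]$ has bounded differences, and its variance is $O(n)$. The argument for $\ell_Y$ is identical.

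The difference of means is the difference of mutual informations $I_P(z;A)-I_Q(z;Y)$. Replace the observations one pair of nodes at a time. Given the other pairs, $M_{ij}$ has a two-point law, and the information in $A_{ij}$ is
$$\mathsf h(\mathrm EM_{ij})-\mathrm E\,\mathsf h(M_{ij})\le C\rho\theta^2,$$
where $\mathsf h$ is the binary entropy. The information in $Y_{ij}$ is at least that in $\max(A^{(\mathrm{tr})}_{ij},A^{(\mathrm{te})}_{ij})$. At the two values of $M_{ij}$, the mean of this maximum agrees with an affine function $\psi$ with $\psi(M)\le M$ and $\psi'\ge1-\Delta-\rho$. Between those values,
$$-(\mathsf h\circ\psi)''=\frac{\psi'^2}{\psi(1-\psi)}\ge(1-\Delta-\rho)^2(-\mathsf h'').$$
Each replacement therefore loses at most $C(\Delta+\rho)\rho\theta^2$. Summing over pairs finishes the proof. ∎

The next lemma says that negative interactions must show up either as negative correlations or as a large likelihood ratio against the uniform law.

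**Lemma 2.** *Let $V,W$ be symmetric $p\times p$ matrices with zero diagonals, $\|V\|\le1/8$, $\|W\|\le1$, and $\Gamma:=-\langle W,V\rangle>0$. For any $e\in\mathbb R^p$, let $\sigma$ have law $\mu(\sigma)\propto\exp(\sigma^\top V\sigma/2+e^\top\sigma)$ on $\{-1,1\}^p$. There are absolute constants $C_0,C$ such that*
$$\mu\left\{C_0\log(2^p\mu(\sigma))-\sigma^\top W\sigma\le\frac\Gamma2\right\}\le C\left(\frac1\Gamma+\frac{\|W\|_F^2}{\Gamma^2}\right).$$

*Proof.* Define
$$h=V\sigma+e,\quad \tau_i=\tanh h_i=\mathrm E[\sigma_i\mid\sigma_{-i}],\quad r=\sigma-\tau,\quad \mathcal T=\mathrm E\|\tau\|^2.$$
Let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$. Theorem 1 of Eldan, Koehler and Zeitouni (2022) states that an Ising law with interaction matrix $0\preceq J\prec I$ and any external field satisfies $(1-\|J\|)\mathrm{Var}f\le\sum_i\mathrm E\,\mathrm{Var}(f\mid\sigma_{-i})$. Taking $J=V+I/8$ gives
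$$\mathrm{Var}f\le\tfrac43\sum_i\mathrm E[(1-\tau_i^2)(\partial_if)^2].\tag{S3}$$
The same bound holds after conditioning on any set of coordinates.

*Correlations.* For $i\ne j$, we have $\mathrm E[r_i\tau_j]=\mathrm E[(1-\tau_i^2)\partial_i\tau_j]$. Also $\partial_i\tau_j=V_{ij}(1-\tanh^2\zeta)$ for some $\zeta$ with $|\zeta-h_j|\le2|V_{ij}|$. Therefore
$$|\mathrm E[r_i\tau_j]-V_{ij}|\le|V_{ij}|\,(\mathrm E\tau_i^2+2\mathrm E\tau_j^2+8V_{ij}^2).$$
For any symmetric $W'$ with zero diagonal, $\sum_j|W'_{ij}V_{ij}|\le\|W'\|/8$ by Cauchy–Schwarz. Thus
$$|\mathrm E[r^\top W'\tau]-\langle W',V\rangle|\le\|W'\|(\mathcal T+\|V\|_F^2).\tag{S4}$$

Write $r=(\sigma-\mathrm E\sigma)-(\tau-\mathrm E\tau)$ and apply (S3) to each coordinate of $V\sigma$. This gives $(\mathrm E\|Vr\|^2)^{1/2}\le2\|V\|_F+\sqrt{\mathcal T}/8$. So (S4) with $W'=V$ yields
$$\tfrac78\|V\|_F^2\le2\sqrt{\mathcal T}\,\|V\|_F+\mathcal T/4,$$
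and hence $\|V\|_F^2\le C\mathcal T$. Since $\mathrm E[\sigma_i\sigma_j]=\mathrm E[\sigma_i\tau_j]$ for $i\ne j$, (S4) with $W'=W$ now gives
$$\mathrm E[\sigma^\top W\sigma]=\mathrm E[\tau^\top W\tau]+\mathrm E[r^\top W\tau]\le-\Gamma+C\mathcal T.\tag{S5}$$

*Entropy.* For any set $F$ of coordinates, subadditivity of conditional entropy, Pinsker's inequality and (S3) give
$$\mathrm E\log(2^p\mu(\sigma))\ge\frac12\sum_{i\in F}\mathrm E\big(\mathrm E[\tau_i\mid\sigma_{F^c}]\big)^2\ge\frac12\sum_{i\in F}\Big(\mathrm E\tau_i^2-\frac43\sum_{j\in F}V_{ij}^2\Big).$$
Average over a random $F$ that contains each coordinate independently with probability $u$. For a sufficiently small absolute constant $u$,
$$\mathrm E\log(2^p\mu(\sigma))\ge\tfrac u2\mathcal T-\tfrac23u^2\|V\|_F^2\ge c\mathcal T.\tag{S6}$$

*Concentration.* Since $(1-\tau_i^2)h_i^2\le\tau_i^2$, (S3) gives $\mathrm{Var}\log\mu(\sigma)\le\frac43\mathcal T$. Using (S3) twice, and $\|\mathrm E\sigma\|^2\le\mathcal T$, we also have
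$$\mathrm{Var}(\sigma^\top W\sigma)\le C\,\mathrm E\|W\sigma\|^2\le C(\|W\|_F^2+\mathcal T).$$
By (S5) and (S6), for large $C_0$ the statistic in the lemma has mean at least $\Gamma+\mathcal T$. Its variance is at most $C(\mathcal T+\|W\|_F^2)$. Chebyshev's inequality completes the proof. ∎

The last lemma of this section records a standard consequence of known results on community recovery.

**Lemma 3.** *If $\lambda_0>1$, there are a constant $q_0=q_0(\lambda_0,\lambda_1)>0$ and an estimator $\hat z\in\{-1,1\}^n$, not depending on $\lambda$, such that $|\hat z^\top z|\ge q_0n$ with high probability, uniformly over $\lambda\in[\lambda_0,\lambda_1]$.*

*Proof.* Draw $\hat z$ from the posterior under a uniform prior for $\lambda$ on a grid of mesh $n^{-3}$. Rounding $\lambda$ changes the model by $o(1)$ in total variation, so we may assume that $\lambda$ is on the grid. By passing to subsequences, we may also assume that it converges.

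Let $L_{\sigma,\lambda}$ be the likelihood ratio against $\theta=0$, and let $Z=2^{-n}\sum_\sigma L_{\sigma,\lambda}$. Then
$$\log Z=\log L_{z,\lambda}-(\ell_A+n\log2).$$
Chebyshev's inequality gives $\log L_{z,\lambda}=n\lambda/4+o_P(n)$, and Lemma 1 gives $\ell_A+n\log2=I(z;A)+o_P(n)$.

Deshpande, Abbe and Montanari (2015, Theorem 1.1 and Lemmas 3.2–3.3) show that, when $d\to\infty$, $I(z;A)/n$ converges to a limit strictly below $\lambda/4$ for $\lambda>1$. The limit is a minimum of continuous functions of $\lambda$, so the gap is bounded below on $[\lambda_0,\lambda_1]$. Hence $Z\ge e^{c_1n}$ with high probability, for some $c_1>0$.

For every grid point $\lambda'$, independence of the edges gives $\mathrm E[L_{\sigma,\lambda'}\mid z]\le\exp\{\lambda_1(\sigma^\top z)^2/n\}$. Take $q_0^2=c_1/(2\lambda_1)$. By Markov's inequality, the posterior mass of $\{|\sigma^\top z|<q_0n\}$ is $O_P(n^3e^{-c_1n/2})$. ∎

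## S2 Proofs of Propositions 1 and 2

Put $k=\max(1,n\rho^2)$ and $\Gamma_n=d^{3/2}/\sqrt k=n\Delta_n^*$.

**Lemma 4.** *Suppose that $d\ge\log^2n$. For each $\alpha>0$ there are $c_\alpha>0$ and an event $\mathcal G$, determined by $(z,Y)$ and auxiliary randomness, such that $\liminf Q(\mathcal G)\ge1-\alpha$ and, for every sequence of splits,*
$$P(\mathcal G\cap\{\ell_A-\ell_Y\le c_\alpha\Gamma_n\})\to0.$$

*Proof.* We reveal side information that makes the ideal posterior uniform on a subcube, and then apply Lemma 2. The side information combines the Gaussian decomposition used by Bauerschmidt and Bodineau (2019) with random pinning, as in the field dynamics of Chen, Feng, Yin and Zhang (2021).

*Step 1: a set of weakly interacting nodes.* Let $S=\{1,\dots,\lfloor\eta n\rfloor\}$. A symmetric $p\times p$ matrix with independent centered entries, bounded by $b$ and with variances at most $v$, has norm at most $C(\sqrt{pv}+b\sqrt{\log p})$ with high probability (Bandeira and van Handel, 2016). By (S2), we can therefore fix $\eta>0$ so that
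$$P(\|J^A_S\|\le1/16)\to1,\qquad Q(\|J^Y_S\|\le1/16)\to1.$$
We require $\|J^Y_S\|\le1/16$ as part of $\mathcal G$, and work on that event below.

*Step 2: side information.* Let $\Sigma=J^Y_S+I$. Draw $y\sim\mathcal N(\Sigma z_S,\Sigma)$, and put $b=y+J^Y_{S,S^c}z_{S^c}$. Form a set $U$ by including each $i\in S$ independently with probability $e^{-|b_i|-b_iz_i}$. Reveal $\mathcal O=(y,U,z_{U^c})$, where $U^c=\{1,\dots,n\}\setminus U$.

As a function of $z_U$, the likelihood of $\mathcal O$ is proportional to
$$\exp\left(y^\top z_S-\tfrac12z_S^\top J^Y_Sz_S-b_U^\top z_U\right)\ \propto\ 1/\pi_Y(z).$$
So under $Q$, given $(Y,\mathcal O)$, the vector $z_U$ is uniform.

Under $P$, the law of $z$ given $(A,Y)$ is $\pi_A$. Hence the law $\mu$ of $z_U$ given $(A,Y,\mathcal O)$ is proportional to $\pi_A/\pi_Y$. It is an Ising law with interaction matrix $V=(J^A-J^Y)_U$.

For fixed $(A,Y)$, let $p_A$ and $p_Y$ be the densities of $\mathcal O$ when $z$ is drawn from $\pi_A$ and $\pi_Y$, respectively. Bayes' rule gives
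$$\ell_A-\ell_Y=\log(2^{|U|}\mu(z_U))+\log\frac{p_A(\mathcal O)}{p_Y(\mathcal O)}.\tag{S7}$$
By Markov's inequality, the last term is below $-\sqrt{\Gamma_n}$ with $P$-probability at most $e^{-\sqrt{\Gamma_n}}$.

*Step 3: the event $\mathcal G$.* From now on, constants may depend on $\alpha$. Let $D$ be the adjacency matrix of the shared edges. Obtain $D'$ by deleting all edges at nodes whose $D$-degree exceeds $C_1k$. Put
$$\tilde D=D'-\epsilon_1\epsilon_2\rho^2(\mathbf 1\mathbf 1^\top-I).$$
In addition to the condition in Step 1, $\mathcal G$ requires:

1. $\|\tilde D\|\le C_2\sqrt k$ and $\|\tilde D\|_F\le C_2d$;
2. at least $d^2/C_2$ edges of $D'$ lie inside $U$;
3. $|z_U^\top\tilde D_Uz_U|\le C_2d$.

We show that each has $Q$-probability arbitrarily close to one if $C_1$, and then $C_2$, is large.

For condition 1, given $z$ the entries of $D$ are independent with means at most $\rho^2$. Let $k_0\le k$ be $n$ times the largest mean. By Chebyshev's and Markov's inequalities, at most $10n/k$ nodes are trimmed, except with probability $O(C_1^{-2})$. Theorem 1.1 of Le, Levina and Vershynin (2017) states that, with high probability, reducing the edges at any $10n/k_0$ or fewer nodes so that all degrees are at most $k'$ leaves a matrix within $C(\sqrt{k_0}+\sqrt{k'})$ of the original mean in operator norm. Thus $\|D'-\mathrm E[D\mid z]\|\le C\sqrt k$. (For bounded $k$, this also follows from row sums.) Replacing $\mathrm E[D\mid z]$ by the constant centering costs at most $Cn\rho^2\theta=o(\sqrt k)$. The Frobenius bound follows from $\mathrm E_Q\|\tilde D\|_F^2\le Cd^2$.

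For condition 2, $D$ has at least $cd^2$ edges inside $S$ with high probability. The expected number of deleted edges is $O(d^2/C_1)$, so at least half of them survive with probability close to one.

We have $b_i=(J^Yz)_i+z_i+\zeta_i$, where $\zeta_i$ is standard normal given $(z,Y)$. Hence (S2) gives $\mathrm E_Q[\,|b_i|\mid z,D_{ij}=1]\le C$. By Markov's inequality, the average of $|b_i|+|b_j|$ over the surviving edges inside $S$ is at most a constant, with probability close to one.

Now condition on $(z,Y,y)$. Each such edge lies inside $U$ with probability at least $e^{-2|b_i|-2|b_j|}$. By Jensen's inequality, the number that do so has mean at least $cd^2$. Its variance is at most $Ckd^2=o(d^4)$, because $D'$ has $O(d^2)$ edges and degrees at most $C_1k$. This proves condition 2.

For condition 3, uniformity of $z_U$ gives $\mathrm E_Q(z_U^\top\tilde D_Uz_U)^2\le2\mathrm E_Q\|\tilde D\|_F^2\le Cd^2$.

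*Step 4: conclusion.* Under $P$, condition on a value of $(A,Y,\mathcal O)$ that satisfies both norm bounds of Step 1 and conditions 1 and 2. Then $\|V\|\le1/8$. Set $W=\tilde D_U/(C_2\sqrt k)$. By (S1),
$$-\langle W,V\rangle\ge\frac{2\theta d^2/C_2-n\rho^2}{C_2\sqrt k}\ge c\Gamma_n.$$
Also $\|W\|_F\le d/\sqrt k=o(\Gamma_n)$, and $\Gamma_n\to\infty$. By Lemma 2, with conditional probability $1-o(1)$, uniformly over the conditioning,
$$C_0\log(2^{|U|}\mu(z_U))\ge c\Gamma_n/2+z_U^\top Wz_U.$$
Under condition 3 the last term is $o(\Gamma_n)$. Substituting into (S7) proves the lemma. ∎

**Proof of Proposition 1.** Since $\Delta+\rho=o(\Delta_n^*)$, Lemma 1 gives $\mathrm E_P\ell_A\le\mathrm E_Q\ell_Y+o(\Gamma_n)$.

(a) Here $\Gamma_n/\sqrt n\to\infty$. Let
$$\mathcal G'=\mathcal G\cap\{\ell_Y\ge\mathrm E_Q\ell_Y-c_\alpha\Gamma_n/2\}.$$
By Lemma 1 and Chebyshev's inequality, $\liminf Q(\mathcal G')\ge1-\alpha$. For the same reason, $\ell_A\le\mathrm E_Q\ell_Y+c_\alpha\Gamma_n/2$ with high probability under $P$. Lemma 4 then gives $P(\mathcal G')\to0$. Auxiliary randomization cannot increase total variation, so $\liminf\mathrm{err}\ge1-\alpha$ for every $\alpha>0$.

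(b) Here $\Gamma_n\ge c\sqrt n$. Suppose that $\mathrm{err}\to0$ along a subsequence. Under $P$, we can couple $\ell_Y$ with a variable $\ell^*$ that has its $Q$-law, so that the two agree with high probability. By Lemma 1, $X=(\ell_A-\ell^*)/\Gamma_n$ has bounded variance and $(\mathrm EX)_+\to0$.

Lemma 4, applied for every $\alpha$, gives $P(X<0)\to0$. Applied with $\alpha=1/2$, it gives $\liminf\mathrm EX_+\ge c_{1/2}/2$. These facts contradict
$$0=\mathrm E(X-\mathrm EX)\ge\mathrm EX_+-(\mathrm EX)_+-\sqrt{\mathrm{Var}(X)\,P(X<0)}.\qquad∎$$

**Proof of Proposition 2.** Let $\mathcal H=\{\pi_{T(Y)}(z)\le e^{c_\alpha\Gamma_n}\pi_Y(z)\}$. Markov's inequality gives $Q(\mathcal H)\ge1-e^{-c_\alpha\Gamma_n}$. Since $T(Y)=A$ under $P$, Lemma 4 gives $P(\mathcal G\cap\mathcal H)\to0$. Hence $\liminf\mathrm{err}\ge1-\alpha$ for every $\alpha>0$. ∎

## S3 Proof of Proposition 3

Write $d_H$ for the Hellinger distance. We use that total variation is at most $Cd_H$, that $d_H^2\le\chi^2$, and that $d_H^2$ is subadditive over products. All bounds are uniform in $\lambda$.

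### S3.1 Analysis of Step I

**Lemma 5.** *Jointly with $z$ and the assignment of pairs to rows, the output of Step I is within $o(1)$ in total variation of conditionally independent rows drawn from the reference law.*

*Proof.* Condition on the assignment. With high probability, every row size $N=|\mathcal R_i|$ lies in $[0.4n,0.6n]$. Given $z$, the rows are independent under both laws. It therefore suffices to show that the two joint laws of one row and its labels $w_j=z_iz_j$, $j\in\mathcal R_i$, satisfy $d_H^2=o(1/n)$.

We compare both with an *intermediate law*. Under it, the row has the null law. Given the row, the $w_j$ are independent, with mean $\theta$ on the used set and mean $\theta_0=-\theta\rho/(1-\rho)$ elsewhere.

*Reference versus intermediate.* Given $\xi$, both laws are products over $j$. Their likelihood ratio at $j$ is

- $1$, if $G_{ij}=1$;
- $1+O(\theta\rho\Delta+\theta\xi x)$, if $j$ is unused;
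- $\{1+O(\theta\rho)\}(1+\theta w_j)^{l-1}$, if $j$ occurs as a leaf $l\ge1$ times in total.

The last case has probability at most $(\xi x)^l/l!$ under the intermediate law. Summing the $\chi^2$ divergences over $j$ and averaging over $\xi$ gives
$$d_H^2\le Cn\theta^2(\rho^2\Delta^2+\nu x^2+\nu x\rho^2)\le C(d\Delta^2+\nu)/n=o(1/n).$$

*Actual versus intermediate.* After averaging over the labels, the neighbor set of $i$ in $\mathcal R_i$ is a $\mathrm{Bernoulli}(\rho)$ subset. Given that set, the $w_j$ are independent, with mean $\theta$ on it and $\theta_0$ off it. In particular, the output row has exactly the null law.

Given the output row, the neighbor set differs from $\mathcal U$ on a uniformly placed set of $g=|K-K'|$ nodes. Suppose that this set always lies within a specified set of $v$ nodes, either $\mathcal U$ or its complement. Let $H,H'$ be conditionally independent copies of it, with sizes $g,g'$. The conditional $\chi^2$ divergence of the labels from the intermediate law is at most
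$$\mathrm E(1+C\theta^2)^{|H\cap H'|}-1\le\mathrm E[\exp(C\theta^2gg'/v)\mid K']-1.\tag{S8}$$
Here we used the comparison of hypergeometric and binomial moment generating functions (Hoeffding, 1963).

Under the null law, given $\xi=l$, the count $K'$ is binomial with success probability $\rho_l=1-(1-\rho')e^{-lx}$. Write $P_l$ for its mass function.

*Setting (a).* Here $K\le K'$ and $v=K'$; there is nothing to bound if $K'=0$. In the null row that defines the coupling,
$$\mathrm E[g\mid K',\xi]=K'(1-\rho/\rho_\xi)\le K'\xi x/\rho.$$
Using $e^u-1\le ue^u$, $g,g'\le K'$ and $(x/\rho)^2\le C/d$, we bound (S8) by
$$Cd^{-1}e^{CK'/d}\,\mathrm E[\xi\mid K']^2.$$
Since $l\Pr(\xi=l)=\nu\Pr(\xi=l-1)$ for $1\le l\le L$,
$$\mathrm E[\xi\mid K']\le\nu\,\mathrm E[P_{\xi+1}(K')/P_\xi(K')\mid K'].$$
For each $l\le L$,
$$\sum_je^{Cj/d}\frac{P_{l+1}(j)^2}{P_l(j)}=\left\{e^{C/d}\frac{\rho_{l+1}^2}{\rho_l}+\frac{(1-\rho_{l+1})^2}{1-\rho_l}\right\}^N\le\left(1+\frac{Cx^2}\rho+\frac{C\rho}d\right)^N\le C.$$
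By Jensen's inequality, the mean of (S8) is at most $C\nu^2/d$. This is $o(1/n)$, because $n\nu^2/d=(d^3/n)^{1/2}\to0$.

*Setting (b).* Except with probability $O(n^{-3})$, both $K$ and $K'$ lie within $C\sqrt{d\log n}$ of $N\rho$. For $j$ in this window, let
$$f_j(p)=\frac{\partial}{\partial p}\Pr\{\mathrm{Binomial}(N,p)\ge j\}=N\binom{N-1}{j-1}p^{j-1}(1-p)^{N-j}.$$
For $p\in[\rho',\rho+Lx]$, we have $|p-\rho|\le C\sqrt d/n$ and $|(\log f_j)'(p)|\le C\sqrt{d\log n}/\rho$. So $f_j(p)/f_j(\rho)\in[\Lambda^{-1},\Lambda]$, where $\Lambda=e^{C\sqrt{\log n}}$ and this $C$ does not depend on $C_*$. Consequently,
$$\Pr(K'\ge j)-\Pr(K\ge j)\le f_j(\rho)\,(\nu x\Lambda-\rho\Delta/\Lambda)\le0$$
once $C_*$ is large enough.

The quantile coupling therefore has $0\le K-K'\le C\sqrt{d\log n}$ outside an event of probability $O(n^{-3})$. Setting $g=0$ on that event changes the joint law by $O(n^{-3})$ in total variation. After this change, $\mathrm Eg\le d\Delta+O(n^{-2})$, and $v=N-K'\ge n/4$ whenever $g>0$. The mean of (S8) is then at most
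$$C\theta^2\,\mathrm Eg^2/n\le C\Delta\sqrt{d\log n}/n=o(1/n).\qquad∎$$

### S3.2 Analysis of Steps II and III

By Lemma 5, we may assume the reference law. Since $n\nu^{L+1}\to0$, we may also remove the conditioning on $\xi\le L$. Then $G$ is a block model with mean $M'=(1-\Delta)M$, and $(z,G)$ is independent of the assignment to rows. With high probability there are at least $m/2$ stars. Given $z$, $G$ and the assignment, the chosen stars are independent and have uniform centers.

**The law of the counts.** Put $q=\hat z^\top z/n$ and $t=\theta q/2$. By Lemma 3, $|q|\ge q_0$ with high probability.

With high probability, all degrees of $G$ are $O(\sqrt n)$. Each $\mathcal B_i$ is a random half of the non-neighbors of $i$. By Hoeffding's inequality, the averages of $z_j$, $\hat z_j$ and $z_j\hat z_j$ over every $\mathcal B_i$ are then within $O(\sqrt{\log n/n})$ of their averages over all nodes, and $|\mathcal B_i|\ge n/3$. The overall average of $z$ is also $O(\sqrt{\log n/n})$.

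Condition on $z$, $G$, $\hat z$ and an assignment with these properties. Given the center $I$, the counts $N_\pm$ are independent Poisson variables with means
$$\frac R2\left\{1\pm tz_I+O\big(\theta\sqrt{\log n/n}\big)\right\}.$$
Dropping the remainder for all chosen stars costs $d_H^2\le CmR\theta^2\log n/n\to0$, so we drop it. The Poisson characteristic function now gives
$$\mathrm E[s\mid I]=\phi(t)z_I.$$
Since $R\asymp\sqrt d$ and $|t|\asymp d^{-1/2}$,
$$\phi(t)^2=(1+o(1))Rt^2/e\ge3\theta,\tag{S9}$$
where the inequality uses the choice of $x$, together with $\lambda>1$ and $|q|\ge q_0$.

**Calibration.** The averages $\hat a_1$ and $\hat a_2$ have means $R\theta q^2/2$ and $R^2t^2$, both of constant order. Their variances are at most $CR/m$ and $CR^2/m$, both $o(1/d)$. Hence
$$\hat\theta/\theta=1+o_P(d^{-1/2}),\qquad \phi(\hat t)^2/\phi(t)^2=1+o_P(d^{-1/2}).\tag{S10}$$
By (S9), $0\le\hat\gamma\le1$ with high probability. The number of trials is $O_P(d^2)=o_P(m)$, so we may treat the supply of stars as unlimited.

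**The shared edges.** Condition also on the calibration. By Poisson splitting, the numbers of successful trials at distinct pairs $\{i,j\}$ are independent Poisson variables. By (S10), their means are
$$c_\epsilon\rho'^2\left\{1+\hat\theta^2+2\hat\theta\frac{\phi(t)^2}{\phi(\hat t)^2}z_iz_j\right\}=c_\epsilon M_{ij}'^2\{1+o_P(1/d)\},$$
uniformly in $i,j$. Replacing these means by $c_\epsilon M_{ij}'^2$ costs $d_H^2\le n^2\rho^2\,o_P(d^{-2})=o_P(1)$. After this replacement, the shared edges are independent of $G$ given $z$.

**The output.** Given $z$, the pairs $Y_{ij}$ are now independent, with
$$\begin{aligned}
\Pr\{Y_{ij}=(1,1)\}&=c_\epsilon M_{ij}'^2+O(\rho^4),\\
\Pr\{Y_{ij}=(1,0)\}&=\epsilon M'_{ij}-c_\epsilon M_{ij}'^2+O(\rho^2\theta+\rho^3),\\
\Pr\{Y_{ij}=(0,1)\}&=(1-\epsilon)M'_{ij}-c_\epsilon M_{ij}'^2+O(\rho^2\theta+\rho^3).
\end{aligned}$$
The leading terms are exactly the probabilities under $Q$. Summing over pairs gives
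$$d_H^2\le Cn^2(\rho^3\theta^2+\rho^5)\le C(d^2/n+d^5/n^3)\to0.$$
Each of the finitely many replacements above cost $o(1)$ in total variation, so $\mathrm{err}\to0$. ∎
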